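\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rf}{\mathrm{rf}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{The Vanishing-Tolerance Limit of Triple-Inertial Alternating Optimization for Deep Learning Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several alternating minimization (AM) methods for neural networks, including the triple-inertial method TIAM, replace the activation constraint $a=h(z)$ by $|a-h(z)|\le\epsilon$. The relaxed problem approaches the training problem as the tolerance $\epsilon$ vanishes and the penalty $\rho$ grows. However, the algorithms have been analyzed only at a fixed tolerance. We ask what they compute in the limit. For networks with weight decay and a leaky activation, we prove that the whole sequence of iterates converges under every nonincreasing schedule that tends to zero, at any depth and for all inertial coefficients in $[0,1]$. The proof does not use the Kurdyka--\L{}ojasiewicz property, and the statement is false for ReLU. At small tolerance, each activation responds only to the signs of two partial derivatives. As a result, every nondegenerate stationary point has a neighborhood, independent of the tolerance, that runs started away from it cannot enter. Finally, for classification with overlapping classes, we show that the method reduces to a random feature model as $\epsilon\to0$ and then $\rho\to\infty$, however long it is run.
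\end{abstract}

\end{frontmatter}

\section{Introduction}

Alternating minimization (AM) trains a neural network without backpropagation. The pre-activations $z_l$ and activations $a_l$ become variables, and one block is updated at a time \cite{mac,zeng}. The main obstacle is the nonconvex constraint $a_l=h(z_l)$. The DLAM and mDLAM algorithms \cite{dlam,mdlam} relax it to $|a_l-h(z_l)|\le\epsilon$, which makes every block subproblem convex. Yan, Xu, Wang and Peng \cite{tiam} add three inertial steps to this scheme, obtaining TIAM, and test it on ReLU and several of its variants.

The relaxation is motivated by the limit $\epsilon\to0$, $\rho\to\infty$, and the experiments in \cite{tiam} accordingly halve $\epsilon$ from $100$ down to $10^{-4}$. The theory, on the other hand, keeps $\epsilon$ fixed. This leaves a natural question: \emph{does the algorithm follow the problem to the limit, and if not, what does it compute?}

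The question raises two difficulties. (1) The constraint couples two blocks, so limit points need not be critical. The Kurdyka--\L{}ojasiewicz (KL) method \cite{palm,ipalm} produces critical limits and therefore cannot apply. (2) An activation moves by at most $2\epsilon$ per sweep, but the tolerances may have an infinite sum. Thus $\epsilon$ might act as a harmless learning rate, and deciding this requires estimates that are uniform in time.

The contributions of this work are as follows. They concern TIAM with weight decay, under the conventions of Remark~\ref{rem:conv}.

\begin{itemize}
\item \textbf{Whole-Sequence Convergence:} The set of limit points has diameter $O(\lim_k\epsilon_k)$. For leaky activations, the iterates therefore converge under every nonincreasing vanishing schedule (Theorem~\ref{th:conv}). For ReLU they can diverge (Proposition~\ref{pr:relu}).
\item \textbf{Unreachable Stationary Points:} Stationarity requires two partial derivatives to balance, whereas the algorithm stops once their signs differ (Theorem~\ref{th:limit}). Nondegenerate stationary points lie in the interior of the region where it stops, and it cannot penetrate that region (Theorem~\ref{th:lock}).
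\item \textbf{Random Feature Limit:} When the classes overlap, the last hidden features stay close to their initial values for all time, and only the output layer is fitted (Theorem~\ref{th:rf}). This holds at any depth and includes ReLU at constant tolerance.
\end{itemize}

Section~\ref{sec:rel} reviews related work and Section~\ref{sec:model} states the model and algorithm. Section~\ref{sec:conv} presents the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:relu} treats ReLU and its variants. Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:rel}

Two lines of research are relevant.

\subsection{AM Methods for Deep Learning}

Carreira-Perpi\~n\'an and Wang \cite{mac} introduced the method of auxiliary coordinates. Zeng et al.\ \cite{zeng} proved whole-sequence convergence to a critical point when all layer constraints are penalized. Wang et al.\ \cite{dlam,mdlam} introduced the tolerance constraint and studied limit points at fixed $\epsilon$. Yan et al.\ \cite{tiam} argue that limit points of TIAM are stationary in the weights, and state a linear rate for the objective under local strong convexity. They define the subdifferential as a product of partial subdifferentials, so their stationarity is blockwise.

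It is well known that block descent under coupled constraints leads only to blockwise optimal (Nash) points; see Xu and Yin \cite{xuyin} and Facchinei et al.\ \cite{fps}. To our knowledge, neither whole-sequence convergence nor the vanishing-tolerance limit has been established for this family. Our negative results also go beyond the existence of spurious Nash points, since they show that the desired points cannot be approached.

\subsection{Sign-Based and Projection Methods}

The update \eqref{eq:vote} below resembles sign descent with a vote between two workers. Chen et al.\ \cite{chen} showed that such voting can stall away from stationary points when the workers hold different objectives. Here the vote is not designed into the algorithm but is produced by the constraint. The one-sided motion behind Theorem~\ref{th:rf} recalls the Ho--Kashyap procedure \cite{hk}, and our overlap condition extends the one used for logistic regression by Albert and Anderson \cite{aa}.

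Coordinate steps on a positive definite quadratic are relaxed projections onto hyperplanes. Aharoni et al.\ \cite{adw} and Meshulam \cite{mesh} proved boundedness of products of projections taken in arbitrary order; see \cite{bt,rc} for recent extensions. G\"unt\"urk and Thao \cite{gt} proved finite length for exact relaxed projections onto subspaces, with relaxations bounded away from $0$ and $2$. Lemma~\ref{le:osc} is in the same spirit, but it bounds the set of limit points under errors that need not be summable.

\section{Model and Algorithm}\label{sec:model}

Table~\ref{tab:not} lists the notation. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_\infty$ is the largest absolute entry.

\begin{table}[ht]\centering\small
\caption{Main notation.}\label{tab:not}
\begin{tabular}{ll|ll}
\toprule
$L\ge2$, $n_l$, $N$ & Depth, widths, number of samples. & $\bu$ & All variables.\\
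$\iota$ & A hidden entry (layer $l<L$, unit, sample). & $\bv$ & All $W_l,b_l$, together with $z_L$.\\
$\osc(w)$ & Diameter of the set of limit points of $(w^k)$. & $\bq$ & All $z_l,a_l$ with $1\le l<L$.\\
$s_k$ & $\|\bu^{k+1}-\bu^k\|+\|\bu^k-\bu^{k-1}\|$. & $\ba$ & All $a_l$ with $1\le l<L$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem Formulation}

Let $a_0=X$ be the matrix of inputs $x_1,\dots,x_N$, and let $z_l,a_l\in\mathbb R^{n_l\times N}$. Throughout, $\lambda,\rho>0$, the loss $R\ge0$ is convex with a Lipschitz gradient, and $h$ is nondecreasing and $1$-Lipschitz. We call $h$ \emph{leaky} if there is $m>0$ with $h(t)-h(s)\ge m(t-s)$ for all $t\ge s$. Put
\[
\phi_l=\frac\rho2\|z_l-W_la_{l-1}-b_l\one^T\|^2,\qquad
E_l=\phi_l+\frac\lambda2\big(\|W_l\|^2+\|b_l\|^2\big)+\begin{cases}0,&l<L,\\R(z_L),&l=L,\end{cases}
\]
and $\Phi=\sum_l\phi_l$. The relaxed training problem is
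\begin{equation}\label{eq:P}
\min_{\bu}\ F(\bu)=\sum_{l=1}^LE_l\qquad\text{s.t.}\quad\|a_l-h(z_l)\|_\infty\le\epsilon\quad(l=1,\dots,L-1).
\end{equation}

For fixed $\bq$, the function $F$ has a unique minimizer $\bv(\bq)$ (Lemma~\ref{le:pre}). Define the \emph{backward} and \emph{forward signals} by
\[
\alpha_\iota(\bq)=\frac{\partial F}{\partial a_\iota}(\bv(\bq),\bq),\qquad
\beta_\iota(\bq)=\frac{\partial F}{\partial z_\iota}(\bv(\bq),\bq).
\]
We write $\alpha_l,\beta_l$ for the matrices of signals in layer $l$. A feasible point is \emph{stationary} if
\begin{equation}\label{eq:stat}
\bv=\bv(\bq)\qquad\text{and}\qquad0\in\beta_\iota+\alpha_\iota\,\partial h(z_\iota)\quad\text{for all }\iota,
\end{equation}
where $\partial h$ is the Clarke subdifferential. For every $\epsilon\ge0$, local minimizers of \eqref{eq:P} are stationary, as one sees by varying $z_\iota$ with $a_\iota-h(z_\iota)$ fixed. A stationary point is \emph{nondegenerate} if $\alpha_\iota\ne0$ for all $\iota$.

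\subsection{Triple-Inertial Block Updates}

Sweep $k$ produces $\bu^{k+1}$ using the tolerance $\epsilon_{k+1}$. To each block $u$ we attach a function $g_u$ and a set $I_u$. For weights and biases $g_u=\frac\lambda2\|\cdot\|^2$, and $g_{z_L}=R$. These blocks are unconstrained. For $l<L$ we have $g_{z_l}=g_{a_l}=0$ and
\[
I_{z_l}=\{z:\|h(z)-a_l^k\|_\infty\le\epsilon_{k+1}\},\qquad
I_{a_l}=\{a:\|a-h(z_l^{k+1})\|_\infty\le\epsilon_{k+1}\}.
\]
Both sets are products of intervals.

Let $p_1,p_2,p_3\in[0,1]$; they may change with the block and the sweep. Put $\tilde u=u^k+p_1(u^k-u^{k-1})$. Let $\hat\bu$ be the point whose block $u$ is $u^k+p_2(u^k-u^{k-1})$, and whose other blocks are their latest values plus $p_3$ times their latest increments. The block step is
\begin{equation}\label{eq:step}
u^+=\arg\min_{w\in I_u}\ g_u(w)+\langle\nabla_u\Phi(\hat\bu),w\rangle+\frac\theta2\|w-\tilde u\|^2,
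\end{equation}
with $\theta=\rho$ for the blocks $z_l$. A \emph{plain step} has $p_1=p_2=p_3=0$ and a value of $\theta$ for which $\Phi$ increases by at most $\langle\nabla_u\Phi(\hat\bu),u^+-u^k\rangle+\frac\theta2\|u^+-u^k\|^2$. For the blocks $z_l$ this holds with equality.

\begin{algorithm}[H]
\caption{TIAM with a tolerance schedule}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\sigma>0$, tolerances $(\epsilon_k)$, and $\bu^{-1}=\bu^0$ feasible for $\epsilon_0$.
\FOR{$k=0,1,\dots$ and $u=W_1,b_1,z_1,a_1,\dots,W_L,b_L,z_L$}
\STATE Compute $u^+$ by \eqref{eq:step}.
\STATE If $u^+$ does not lower $F$ by at least $\sigma\|u^+-u^k\|^2$, recompute it by a plain step.
\STATE Set $u^{k+1}=u^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:conv}
Algorithm~\ref{alg} is the method of \cite{tiam} at fixed $\rho$, with three conventions.
\begin{itemize}
\item Weight decay also acts on the biases. Otherwise $F$ is not coercive, as \cite{tiam} assumes: when $W_l=W_{l+1}=0$, one can shift $b_l,z_l,a_l$ at no cost.
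\item The safeguard has a margin $\sigma$, which may be arbitrarily small. This provides the uniform decrease used in the analysis of \cite{tiam}.
\item The set $I_{a_l}$ is centered at $h(z_l^{k+1})$, as in \eqref{eq:P} and in Appendix A of \cite{tiam}. The update displayed in \cite{tiam} uses the extrapolated $z_l$ and can leave the feasible set. Theorem~\ref{th:conv} also holds for that update, with the same proof, if infeasible trial points are rejected.
\end{itemize}
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

All results in this section use the following assumption.

\begin{assumption}\label{as}
All values of $\theta$ lie in a fixed interval $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$. The tolerances are positive and nonincreasing, with limit $\epsilon_\infty$. Either $h$ is leaky or the tolerance is constant.
\end{assumption}

Fix $B\ge\max\{F(\bu^0),\epsilon_0\}$. Constants $C,C_1,\dots$ may depend on $B$, $\sigma$, $\theta_{\min}$, $\theta_{\max}$ and the data of \eqref{eq:P} other than $\epsilon$. They do not depend on $k$, the schedule or the inertial coefficients.

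\subsection{Convergence Properties}

Let $\check z_l^k$ be the projection of $z_l^k$ onto the set $I_{z_l}$ of sweep $k$. The difference $\check z_l^k-z_l^k$ is the move forced by tightening the tolerance.

\begin{lemma}\label{le:bound}
(Bounded Objective and Variables) Algorithm~\ref{alg} is well defined, and
\[
F(\bu^k)\le F(\bu^0)+C\epsilon_0,\qquad\|\bu^k\|\le C,\qquad\sum_ks_k^2\le C,\qquad\sum_k\sum_{l<L}\|\check z_l^k-z_l^k\|\le C\epsilon_0 .
\]
Moreover, $|a_\iota^{k+1}-a_\iota^k|\le2\epsilon_{k+1}$ for all $k$ and $\iota$.
\end{lemma}

Tightening can raise $F$, but only by $O(\epsilon_0)$ in total. The number of sweeps with $s_k$ above a given level is bounded independently of the schedule.

\begin{lemma}\label{le:sign}
(Sign Rules) There is $C_1$ such that the following hold, with the signals evaluated at $\bq^k$.
\begin{itemize}
\item[(a)] $\|\bv^k-\bv(\bq^k)\|\le C_1s_k$.
\item[(b)] If $|\alpha_\iota|>C_1s_k$, then $\alpha_\iota(a_\iota^{k+1}-a_\iota^k)\le0$.
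\item[(c)] If $|\beta_\iota|>C_1s_k$, then $\beta_\iota(z_\iota^{k+1}-\check z_\iota^k)\le0$.
\item[(d)] If $h$ is leaky and $\min\{|\alpha_\iota|,|\beta_\iota|\}>C_1(s_k+\epsilon_k)$, then
\begin{equation}\label{eq:vote}
a_\iota^{k+1}=a_\iota^k-\epsilon_{k+1}\big(\sgn\alpha_\iota+\sgn\beta_\iota\big).
\end{equation}
\end{itemize}
\end{lemma}

Neither the sizes of the signals nor the inertial coefficients appear in \eqref{eq:vote}.

\begin{lemma}\label{le:osc}
(Oscillation Bound) Let $f$ be a quadratic on $\mathbb R^n$ with $0\prec\mu I\preceq\nabla^2f\preceq MI$, and let $e>0$. Suppose that $(w^k)$ is bounded and that, for all large $k$, $\|w^{k+1}-w^k\|\le e$ and
\begin{equation}\label{eq:down}
|\partial_if(w^k)|>e\quad\Longrightarrow\quad\partial_if(w^k)\,(w_i^{k+1}-w_i^k)\le0\qquad(i=1,\dots,n).
\end{equation}
Then $\osc(w)\le C(n,\mu,M)\,e$.
\end{lemma}

This lemma takes the place of the KL inequality. No coordinate is required to move, so the sequence may stop far from the minimizer of $f$. Coordinates with a small partial derivative may move uphill forever.

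\subsection{Convergence of the Algorithm}

Applying Lemma~\ref{le:osc} one layer at a time, starting from the input, gives the first main result.

\begin{theorem}\label{th:conv}
(Whole-Sequence Convergence) The sequence $(W_1^k,b_1^k,z_1^k)$ converges, and $\osc(\bu)\le C\epsilon_\infty$. In particular, if $h$ is leaky and $\epsilon_k\to0$, then $(\bu^k)$ converges.
\end{theorem}

The theorem places no condition on the speed of the schedule and does not require $R$ or $h$ to be semialgebraic. We next describe the limit.

\begin{theorem}\label{th:limit}
(Properties of the Limit) Let $h$ be leaky and $\epsilon_k\to0$. The limit satisfies $a_l=h(z_l)$ and $\bv=\bv(\bq)$. If $\sum_k\epsilon_k=\infty$, it also satisfies $\alpha_\iota\beta_\iota\le0$ for all $\iota$. For any vanishing schedule, if $\alpha_\iota\beta_\iota<0$ at the limit, then $a_\iota^k$ is eventually constant.
\end{theorem}

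These are inequalities, whereas \eqref{eq:stat} prescribes the ratio of the signals. For leaky $h$, put $\bq(\ba)=(h^{-1}(\ba),\ba)$ and define the open set of \emph{locked} activations
\[
\mathcal L=\{\ba:\ \alpha_\iota(\bq(\ba))\,\beta_\iota(\bq(\ba))<0\ \text{ for all }\iota\}.
\]

\begin{theorem}\label{th:lock}
(Unreachable Stationary Points) Let $h$ be leaky and let $\mathcal K\subset\mathcal L$ be compact. There are $\bar\epsilon,C_{\mathcal K}>0$ such that every run with $\epsilon_0\le\bar\epsilon$ satisfies
\begin{equation}\label{eq:len}
\sum_{k:\ \ba^k\in\mathcal K}\|\ba^{k+1}-\ba^k\|\le C_{\mathcal K}\,\epsilon_0 .
\end{equation}
The activations $\ba^*$ of any nondegenerate stationary point of \eqref{eq:P} with $\epsilon=0$ lie in $\mathcal L$. For each such point there are $r,\bar\epsilon,C_*>0$ such that every run with $\epsilon_0\le\bar\epsilon$ satisfies
\begin{equation}\label{eq:moat}
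\inf_{k\ge0}\|\ba^k-\ba^*\|\ge\min\{r,\|\ba^0-\ba^*\|\}-C_*\epsilon_0 .
\end{equation}
\end{theorem}

The radius $r$ does not depend on the tolerance, so the error does not vanish with it. By \eqref{eq:len}, every locked point is also within $O(\epsilon_0)$ of the limit of some run. Hence the inequalities of Theorem~\ref{th:limit} cannot be improved to \eqref{eq:stat}. A different obstruction applies to tolerances of any size.

\begin{proposition}\label{pr:top}
(Monotonicity of the Last Layer) Let $h$ be Leaky ReLU, let $\epsilon_k\to0$, and let $V$ be the optimal value of \eqref{eq:P} with $\epsilon=0$. Then $E_L(\bu^k)$ is nonincreasing. If it ever falls below $V/L$, the limit is not stationary.
\end{proposition}

A wide tolerance allows $a_{L-1}$ to encode the labels at a large scale, which makes $E_L$ small. Once $E_L<V/L$, no later tightening can restore stationarity.

\subsection{The Random Feature Limit}

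We now let $\rho$ grow as well. Let $R(z_L)=\frac1N\sum_i\ell(z_{L,i},y_i)$ be the softmax cross-entropy loss. Let $\vartheta=(W_l,b_l)_{l<L}$ collect the hidden parameters, and let $\psi(x;\vartheta)\in\mathbb R^{n_{L-1}}$ be the last hidden layer of the forward pass. The run starts from a forward pass, so $F(\bu^0)$ does not depend on $\rho$. The \emph{random feature model} \cite{rr} keeps $\vartheta^0$ and fits only the output layer:
\[
U^{\rf}=(W^{\rf},b^{\rf})=\arg\min_{W,b}\ \frac1N\sum_i\ell\big(W\psi(x_i;\vartheta^0)+b,\,y_i\big)+\frac\lambda2\big(\|W\|^2+\|b\|^2\big).
\]

The change in feature $j$ is $\Delta_{j,\vartheta}=\psi_j(\cdot\,;\vartheta)-\psi_j(\cdot\,;\vartheta^0)$. We measure it by $|\Delta|_N=\frac1N\sum_i|\Delta(x_i)|$. A function \emph{separates} if it is nonnegative on the samples of one class and nonpositive on those of another. With $\Theta=\{\vartheta:\frac\lambda2\|\vartheta\|^2\le F(\bu^0)+1\}$, put
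\[
\omega=\max\big\{|\Delta_{j,\vartheta}|_N:\ j\le n_{L-1},\ \vartheta\in\Theta,\ \Delta_{j,\vartheta}\text{ separates}\big\},\qquad
K=\frac{n_{L-1}}\lambda\Big(\sqrt2+\|U^{\rf}\|\max_i\|(\psi(x_i;\vartheta^0),1)\|\Big).
\]
In each column of $W^{\rf}$, take the gap between the two largest entries and the gap between the two smallest. Let $\nu$ be the least of all these gaps.

\begin{theorem}\label{th:rf}
(Random Feature Limit) Suppose that $2K\omega<\nu$, and let $\delta>\omega$. For every sufficiently large $\rho$ there is $\bar\epsilon>0$ such that every run with $\epsilon_0\le\bar\epsilon$ satisfies
\[
\sup_{k\ge0}\max_j|\Delta_{j,\vartheta^k}|_N\le\delta,\qquad\limsup_{k\to\infty}\|(W_L^k,b_L^k)-U^{\rf}\|\le K\delta .
\]
\end{theorem}

Here $\sigma,\theta_{\min},\theta_{\max}$ may depend on $\rho$. The theorem covers constant tolerances, for which $\sum_k\epsilon_k=\infty$. The quantity $\omega$ is small when the classes overlap.

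\begin{corollary}\label{co}
(Overlapping Classes)
\begin{itemize}
\item[(a)] Let $L=2$, let $h$ be strictly increasing, and let $\nu>0$. If no nonzero affine function separates, then $\omega=0$, and $\sup_k\|\vartheta^k-\vartheta^0\|\to0$ as $\epsilon_0\to0$ and then $\rho\to\infty$.
\item[(b)] Fix an architecture of any depth and its initial weights. Let the samples be i.i.d.\ with bounded inputs and $\Pr(y=c\mid x)\ge\gamma>0$ for every class $c$. Then $\omega\to0$ almost surely as $N\to\infty$. If the population random feature model has positive gaps, then almost surely $2K\omega<\nu$ for all large $N$.
\end{itemize}
\end{corollary}

On such data, the method stops learning features in the very limit that motivates the relaxation.

\section{Examples}\label{sec:ex}

We illustrate the results analytically, with Leaky ReLU, one hidden layer and two classes. Let $P_{ci}>0$ be the softmax probability of class $c$ computed from $z_{L,i}$. At $\bv(\bq)$ we have $\lambda W_2=-\nabla R(z_2)a_1^T$, so each column of $W_2$ has the form $(w,-w)^T$.

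\subsection{Nondegenerate Global Minimizers}

By \eqref{eq:alpha} below, a stationary point is nondegenerate exactly when $W_2$ has no zero column. Suppose that a global minimizer for $\epsilon=0$ has $W_2\ne0$. Replace a unit that has a zero column by a copy of a unit that has a nonzero column. Then divide all variables of both copies, including their output columns, by $\sqrt2$. This does not increase $F$. Repeating the operation gives a nondegenerate global minimizer, to which \eqref{eq:moat} applies.

\subsection{A Network with One Hidden Unit}

Take $X=(1,-1)$ with labels $1$ and $2$, and write $a_1=(s,t)$. Since $X^TX+\one\one^T=2I$, formula \eqref{eq:beta} shows that $\beta$ is a positive multiple of $z_1$. Also
\[
2\lambda w=P_{21}s-P_{12}t,\qquad\alpha=(-wP_{21},\,wP_{12}).
\]
If $st<0$, then $w$ has the sign of $s$ and the point is locked. Thus half of the plane is locked, although the stationary points form a bounded set because $\lambda w^2\le\log2$.

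If $st>0$, one product $\alpha_\iota\beta_\iota$ is positive unless $w=0$. In that case symmetry gives $P_{21}=P_{12}$, and so $s=t$. By Theorem~\ref{th:limit}, a run from $(s,t)=(3,1)$ with a nonsummable vanishing schedule therefore ends at distance at least $1$ from its start, for every $\rho$ and $\epsilon_0$. A small tolerance alone does not freeze the features, and some overlap is needed in Theorem~\ref{th:rf}.

\section{The ReLU Activation Function and Its Variants}\label{sec:relu}

The four activations tested in \cite{tiam} all satisfy Assumption~\ref{as} at constant tolerance. They behave differently when the tolerance vanishes.

\textbf{Leaky ReLU} is covered for every nonincreasing schedule.

\textbf{EReLU and CEReLU}, with parameter at most $1$, satisfy Theorems~\ref{th:conv} and~\ref{th:limit} when $\epsilon_0$ is small. Indeed, using only $|h(t)|\le|t|$, we can find $Z$ that bounds every $|z_\iota|$ at points with $F\le B+1$ that are feasible for tolerance $1$. Continue $h$ along its tangent to the left of $-Z-1$. The new activation is leaky. For small $\epsilon_0$, its runs satisfy $|z_\iota^k|\le Z$, and every interval of $I_{z_l}$ lies within $2\epsilon_0/m\le1$ of $z_\iota^k$. The two activations then produce the same runs.

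\textbf{ReLU} is different, because an arbitrarily small tightening can force a negative pre-activation to become positive.

\begin{proposition}\label{pr:relu}
(Divergence for ReLU) There are a ReLU network with one hidden unit, two samples, the squared loss, and a nonincreasing schedule $\epsilon_k\to0$ for which $(W_1^k)$ does not converge. In this example $p_1=p_2=p_3=0$ and $\theta\in[1,10]$.
\end{proposition}

\section{Conclusion}\label{sec:end}

We studied tolerance-constrained alternating minimization as its tolerance vanishes. With a leaky activation the iterates converge, but at small tolerance the algorithm compares the forward and backward signals only by sign. It therefore cannot approach a nondegenerate stationary point from a distance, and on overlapping classes it reduces to a random feature model. The three inertial steps do not change these conclusions. The cause is the separate treatment of $z_l$ and $a_l$; updating them as one block returns the problem to the setting of \cite{palm}.

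Our constants are qualitative, and the one in Lemma~\ref{le:osc} grows exponentially with the dimension. Theorem~\ref{th:rf} does not describe the experiments of \cite{tiam}, which use a small $\rho$ and a large initial tolerance. Whether the layers after the first converge exactly at a fixed positive tolerance remains open.

\section*{Appendix}

\subsection*{A. Preliminary Results}

\begin{lemma}\label{le:pre}
The function $F(\cdot,\bq)$ is strongly convex, uniformly for $\bq$ in bounded sets. The maps $\bv(\cdot),\alpha,\beta$ are Lipschitz on bounded sets. For $l<L$,
\begin{equation}\label{eq:beta}
\beta_l=z_lH(a_{l-1}),\qquad H(a)=\big(\rho^{-1}I+\lambda^{-1}(a^Ta+\one\one^T)\big)^{-1}.
\end{equation}
The signal $\alpha_{L-1}$ depends only on $a_{L-1}$. For the cross-entropy loss, its entry for unit $j$ and sample $i$ is
\begin{equation}\label{eq:alpha}
\alpha_{ji}=\frac1N\sum_cP_{ci}\,(W_{cj}-W_{y_ij}),
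\end{equation}
where $W=W_L$ and the softmax probabilities $P$ are taken at $\bv(\bq)$.
\end{lemma}

\begin{proof}
Write $U_l=(W_l,b_l)$, and let $\tilde a$ be $a$ with a row of ones appended. For fixed $\bq$, the function $F$ splits into $\lambda$-strongly convex functions of the $U_l$, $l<L$, and a function of $(U_L,z_L)$. The form $\lambda\|U_L\|^2+\rho\|z_L-U_L\tilde a_{L-1}\|^2$ is positive definite, uniformly for bounded $a_{L-1}$, and $R$ is convex. This gives strong convexity. The Lipschitz claims follow because $\nabla F$ is Lipschitz on bounded sets.

For $l<L$ we have $\beta_l=\rho(z_l-U_l\tilde a_{l-1})$, and optimality gives $\lambda U_l=\beta_l\tilde a_{l-1}^T$. Eliminating $U_l$ gives \eqref{eq:beta}. Optimality in $z_L$ gives $\rho(z_L-U_L\tilde a_{L-1})=-\nabla R(z_L)$. Hence $\alpha_{L-1}=W_L^T\nabla R(z_L)$, which is \eqref{eq:alpha}.
\end{proof}

\subsection*{B. Proofs of the Lemmas}

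\begin{proof}[\textbf{Proof of Lemma \ref{le:bound}}]
Suppose that $\bu^k$ is feasible for $\epsilon_k$. If the tolerance is constant, then $\check z_l^k=z_l^k$. If $h$ is leaky, it is a bijection, so $I_{z_l}$ is nonempty and $\|\check z_l^k-z_l^k\|_\infty\le(\epsilon_k-\epsilon_{k+1})/m$. Thus the sweep is well defined, $\bu^{k+1}$ is feasible for $\epsilon_{k+1}$, and the forced moves sum to at most $C\epsilon_0$. Both $a_l^k$ and $a_l^{k+1}$ lie in $I_{a_l}$, which gives $|a_\iota^{k+1}-a_\iota^k|\le2\epsilon_{k+1}$.

An accepted trial step lowers $F$ by at least $\sigma\|u^+-u^k\|^2$. For a plain step on any block other than a hidden $z_l$, we have $u^k\in I_u$. Strong convexity of \eqref{eq:step} then shows that $F$ falls by at least $\frac\theta2\|u^+-u^k\|^2$.

A plain step on a hidden $z_l$ projects $T=W_l^{k+1}a_{l-1}^{k+1}+b_l^{k+1}\one^T$ onto $I_{z_l}$. With $d=\|\check z_l^k-z_l^k\|$, this gives
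\[
\|z_l^{k+1}-T\|^2+\|z_l^{k+1}-\check z_l^k\|^2\le\|\check z_l^k-T\|^2\le(\|z_l^k-T\|+d)^2 .
\]
The other terms of $F$ are nonnegative and unchanged, so
\begin{equation}\label{eq:push}
F_{\rm new}+\frac\rho2\|z_l^{k+1}-\check z_l^k\|^2\le\Big(\sqrt{F_{\rm old}}+d\sqrt{\rho/2}\Big)^2 .
\end{equation}
Hence $\sqrt F\le\sqrt{F(\bu^0)}+C\epsilon_0$ after every block update, which gives the first bound. It also bounds the weights, biases and residuals. Feasibility then bounds $z_1,a_1,z_2,\dots$ in turn.

The right side of \eqref{eq:push} is now at most $F_{\rm old}+Cd$. Sum the decrease inequalities over all updates, and use $F\ge0$ and $\|z_l^{k+1}-z_l^k\|^2\le2\|z_l^{k+1}-\check z_l^k\|^2+2d^2$. This gives $\sum_k\|\bu^{k+1}-\bu^k\|^2\le C$, and therefore $\sum_ks_k^2\le C$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{le:sign}}]
In the step that is finally used, $\|\tilde u-u^k\|\le s_k$ and $\|\hat\bu-\bu^k\|\le2s_k$. All these points lie in a bounded set, on which the gradients are Lipschitz. For a block of $\bv$, optimality in \eqref{eq:step} reads
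\[
\nabla g_u(u^{k+1})+\nabla_u\Phi(\hat\bu)+\theta(u^{k+1}-\tilde u)=0 .
\]
Hence $\|\nabla_{\bv}F(\bu^k)\|\le Cs_k$, and (a) follows from Lemma~\ref{le:pre}.

By (a), the remaining updates have the form
\[
z_\iota^{k+1}=\Pi\big(z_\iota^k-(\beta_\iota+\xi)/\rho\big),\qquad
a_\iota^{k+1}=\Pi'\big(a_\iota^k-(\alpha_\iota+\xi')/\theta\big),\qquad|\xi|,|\xi'|\le Cs_k,
\]
where $\Pi,\Pi'$ project onto the corresponding intervals. These maps are nondecreasing, with $\Pi'(a_\iota^k)=a_\iota^k$ and $\Pi(z_\iota^k)=\check z_\iota^k$. This proves (b) and (c).

If $h$ is leaky, the first interval lies within $2\epsilon_k/m$ of $z_\iota^k$, and the second lies within $2\epsilon_k$ of $a_\iota^k$. For $C_1$ large enough, the hypothesis of (d) makes both projections return endpoints:
\[
h(z_\iota^{k+1})=a_\iota^k-\epsilon_{k+1}\sgn\beta_\iota,\qquad a_\iota^{k+1}=h(z_\iota^{k+1})-\epsilon_{k+1}\sgn\alpha_\iota .
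\]
Together these give \eqref{eq:vote}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{le:osc}}]
We use induction on $n$; the case $n=0$ is trivial. Normalize $\min f=0$. For $S\subseteq\{1,\dots,n\}$, let $\pi_Sw$ minimize $f$ over the points that agree with $w$ outside $S$, and put $f_S(w)=f(\pi_Sw)$. Then $f_S$ is convex, and $\nabla f_S(w)=\nabla f(\pi_Sw)$ vanishes on $S$. We have
\begin{equation}\label{eq:schur}
\|\nabla f-\nabla f_S\|^2\le2M(f-f_S),\qquad(\partial_if_S)^2\ge2\mu\,(f_S-f_{S\cup\{i\}})\quad(i\notin S).
\end{equation}
The first inequality holds because $f(w)-f_S(w)=\frac12(w-\pi_Sw)^T\nabla^2f\,(w-\pi_Sw)$. The second is strong convexity in the coordinates $S\cup\{i\}$ at the point $\pi_Sw$. Define
\[
t_s=\max_{|S|=s}\limsup_kf_S(w^k),\qquad d_s=t_0-t_s,\qquad A=2+\frac{(2\sqrt M+M+2)^2}{2\mu}.
\]
Then $0=d_0\le d_1\le\dots\le d_n=t_0$.

Suppose first that $d_{s+1}\le A(d_s+e^2)$ for all $s<n$. Then $\limsup_kf(w^k)=d_n\le Ce^2$. All limit points lie within $Ce$ of the minimizer, and we are done.

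Otherwise choose $s<n$ with $d_{s+1}>A\eta$, where $\eta=d_s+e^2$. Choose $S$ of size $s$ that attains $t_s$. Take $k_0$ so that for $k\ge k_0$ the hypotheses of the lemma hold, $f(w^k)\le t_0+e^2$, and $f_{S\cup\{i\}}(w^k)\le t_{s+1}+e^2$ for all $i\notin S$. The set
\[
J=\{k\ge k_0:\ f_S(w^k)\ge t_s-e^2\}
\]
is infinite. We claim that it contains every $k\ge k_0$.

Let $k\in J$ with $k>k_0$, and let $i\notin S$. At $w^k$ we have
\[
f-f_S\le d_s+2e^2\le2\eta,\qquad f_S-f_{S\cup\{i\}}\ge d_{s+1}-d_s-2e^2\ge(A-2)\eta .
\]
By \eqref{eq:schur},
\[
|\partial_if(w^k)-\partial_if_S(w^k)|\le2\sqrt{M\eta},\qquad|\partial_if_S(w^k)|\ge(2\sqrt M+M+2)\sqrt\eta .
\]
Also $|\partial_if(w^{k-1})-\partial_if(w^k)|\le Me\le M\sqrt\eta$. Therefore $\partial_if(w^{k-1})$ and $\partial_if(w^k)$ both have the sign of $\partial_if_S(w^k)$ and exceed $e$ in absolute value. Convexity and \eqref{eq:down} now give
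\[
f_S(w^{k-1})\ge f_S(w^k)-\sum_{i\notin S}\partial_if_S(w^k)\,(w_i^k-w_i^{k-1})\ge f_S(w^k).
\]
Hence $k-1\in J$, and the claim follows by downward induction.

Consequently, for each $i\notin S$, the derivative $\partial_if(w^k)$ keeps one sign and exceeds $e$ in absolute value for all $k\ge k_0$. By \eqref{eq:down}, the bounded sequence $(w_i^k)$ is eventually monotone, so it converges. Fix these coordinates of $f$ at their limits. The result is a quadratic in $s<n$ variables with the same bounds $\mu,M$. Its partial derivatives at $(w_i^k)_{i\in S}$ differ from those of $f$ at $w^k$ by $o(1)$. The remaining coordinates thus satisfy the hypotheses with $2e$ in place of $e$, and the induction hypothesis completes the proof.
\end{proof}

\subsection*{C. Proofs of the Theorems and Propositions}

\begin{proof}[\textbf{Proof of Theorem \ref{th:conv}}]
Fix $l<L$ and a limit point $a^\circ$ of $(a_{l-1}^k)$. Let $f(z)=\frac12\operatorname{tr}(zH(a^\circ)z^T)$. Its Hessian lies between $\mu I$ and $\rho I$, where $\mu>0$ depends only on $\rho$, $\lambda$, $N$ and the bound of Lemma~\ref{le:bound}. Remove the forced moves by setting
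\[
w^k=z_l^k+\sum_{j\ge k}(\check z_l^j-z_l^j).
\]
By Lemma~\ref{le:bound}, the series converges, $w^k-z_l^k\to0$, and $w^{k+1}-w^k=z_l^{k+1}-\check z_l^k\to0$. By \eqref{eq:beta},
\[
\limsup_k\|\beta_l(\bq^k)-\nabla f(w^k)\|\le C_2\osc(a_{l-1}).
\]

Let $e>C_2\osc(a_{l-1})$. Since $s_k\to0$, for large $k$ the inequality $|\partial_\iota f(w^k)|>e$ implies that $\beta_\iota(\bq^k)$ has the same sign as $\partial_\iota f(w^k)$ and exceeds $C_1s_k$ in absolute value. Lemma~\ref{le:sign}(c) then gives \eqref{eq:down}. Apply Lemma~\ref{le:osc} and let $e$ decrease to $C_2\osc(a_{l-1})$. Together with feasibility, this yields
\[
\osc(z_l)\le C\osc(a_{l-1}),\qquad\osc(a_l)\le\osc(z_l)+2\sqrt{n_lN}\,\epsilon_\infty .
\]

Since $a_0=X$ is constant, $\osc(z_1)=0$, and induction on $l$ gives $\osc(\bq)\le C\epsilon_\infty$. Lemmas~\ref{le:sign}(a) and~\ref{le:pre} give $\osc(\bv)\le C\osc(\bq)$. The components $W_1,b_1$ of $\bv(\bq)$ depend only on $z_1$, so $(W_1^k,b_1^k)$ converges.
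\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:limit}}]
The two equalities follow from feasibility and Lemma~\ref{le:sign}(a). If $\alpha_\iota\beta_\iota\ne0$ at the limit, then \eqref{eq:vote} holds with fixed signs for all large $k$. If the signs differ, $a_\iota^k$ is eventually constant. If they agree, $a_\iota^k$ moves by $2\epsilon_{k+1}$ in a fixed direction in every late sweep. This contradicts boundedness when $\sum_k\epsilon_k=\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:lock}}]
By compactness there is $\tau>0$ such that all signals at $\bq(\ba)$, $\ba\in\mathcal K$, have absolute value at least $3\tau$. Feasibility gives $\|\bq^k-\bq(\ba^k)\|\le C\epsilon_0$. Choose $\bar\epsilon\le\tau/C_1$ so small that the signals at these two points differ by at most $\tau$.

If $\ba^k\in\mathcal K$ and $C_1s_k<\tau$, then \eqref{eq:vote} applies to every entry and gives $\ba^{k+1}=\ba^k$. By Lemma~\ref{le:bound}, at most $CC_1^2/\tau^2$ sweeps have $C_1s_k\ge\tau$. Each of them moves each entry by at most $2\epsilon_0$. This proves \eqref{eq:len}.

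At a nondegenerate stationary point, $\beta_\iota=-\kappa_\iota\alpha_\iota$ with $\kappa_\iota\in[m,1]$ and $\alpha_\iota\ne0$. Hence $\ba^*\in\mathcal L$. Let $\mathcal K\subset\mathcal L$ be a closed ball of radius $r$ about $\ba^*$. If $\ba^k\notin\mathcal K$, there is nothing to prove. Otherwise let $j$ be the least index with $\ba^j,\dots,\ba^k\in\mathcal K$. Either $j=0$, or $\ba^{j-1}\notin\mathcal K$ and so $\|\ba^j-\ba^*\|\ge r-C\epsilon_0$. Since $\|\ba^k-\ba^j\|\le C_{\mathcal K}\epsilon_0$ by \eqref{eq:len}, we obtain \eqref{eq:moat}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:top}}]
Only the blocks $a_{L-1},W_L,b_L,z_L$ occur in $E_L$, and they occur in no other $E_l$. Their updates do not increase $F$, by the proof of Lemma~\ref{le:bound}. Hence $E_L(\bu^k)$ is nonincreasing.

The rest is the usual balancing identity for homogeneous networks. Consider a stationary point with $\epsilon=0$. For Leaky ReLU, $\kappa z=h(z)$ whenever $\kappa\in\partial h(z)$. Thus \eqref{eq:stat} gives $\langle\beta_l,z_l\rangle=-\langle\alpha_l,a_l\rangle$ for $l<L$. The term $E_l$ is a quadratic form in $(W_l,b_l,z_l)$ whose gradient in $(W_l,b_l)$ vanishes, so $\langle\beta_l,z_l\rangle=2E_l$. Also
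\[
\langle\alpha_l,a_l\rangle=\langle\nabla_{W_{l+1}}\Phi,W_{l+1}\rangle=-\lambda\|W_{l+1}\|^2 .
\]
Therefore $E_l=\frac\lambda2\|W_{l+1}\|^2\le E_{l+1}$, and $V\le F\le LE_L$. A limit with $E_L<V/L$ cannot be stationary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rf}}]
By decreasing $\delta$ we may assume $2K\delta<\nu$. Choose $\omega<\delta_1<\delta_2<\delta$. Write $a=a_{L-1}$, with columns $a_{(i)}$, and put $D(a)=\max_j\frac1N\sum_i|a_{ji}-a_{ji}^0|$. In this proof $C'$ denotes constants that do not depend on $\rho$.

(1) \emph{The optimal output layer.} Let $U(a)$ be the component $(W_L,b_L)$ of $\bv(\bq)$. After eliminating $z_L$, it minimizes the $\lambda$-strongly convex function
\[
G(U)=\frac\lambda2\|U\|^2+\frac1N\sum_i\ell_i^\rho(U\tilde a_{(i)}),\qquad
\ell_i^\rho(t)=\min_z\Big\{\ell(z,y_i)+\frac{N\rho}2\|z-t\|^2\Big\}.
\]
The gradient of $\ell$ is $1$-Lipschitz and has norm at most $\sqrt2$. Hence $\nabla\ell_i^\rho(t)=\nabla\ell(z,y_i)$ for some $z$ with $\|z-t\|\le\sqrt2/(N\rho)$. Subtracting the optimality condition of $U^{\rf}$ gives
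\[
\|\nabla G(U^{\rf})\|\le\frac1N\sum_i\Big[\sqrt2\,\|a_{(i)}-a_{(i)}^0\|+\Big(\|U^{\rf}\|\,\|a_{(i)}-a_{(i)}^0\|+\frac{\sqrt2}{N\rho}\Big)\|\tilde a_{(i)}^0\|\Big].
\]
Since $\frac1N\sum_i\|a_{(i)}-a_{(i)}^0\|\le n_{L-1}D(a)$, we obtain $\|U(a)-U^{\rf}\|\le KD(a)+C'/\rho$. For large $\rho$, therefore,
\begin{equation}\label{eq:near}
D(a)\le\delta_2\quad\Longrightarrow\quad\|U(a)-U^{\rf}\|\le K\delta<\nu/2 .
\end{equation}

(2) \emph{Approximate separation.} There is $\eta\in(0,\delta_2-\delta_1)$, independent of $\rho$, with the following property. If $\vartheta\in\Theta$, and $\Delta_{j,\vartheta}$ is at least $-\eta$ on one class and at most $\eta$ on another, then $|\Delta_{j,\vartheta}|_N\le\delta_1$. Otherwise, letting $\eta\to0$ and using compactness of $\Theta$ would give a separating $\Delta_{j,\vartheta}$ with $|\Delta_{j,\vartheta}|_N\ge\delta_1>\omega$.

(3) \emph{Agreement with the forward pass.} For fixed $\rho$ and small $\epsilon_0$, Lemma~\ref{le:bound} gives $F(\bu^k)\le F(\bu^0)+1$. Thus $\vartheta^k\in\Theta$, and every residual has norm at most $C'\rho^{-1/2}$. Propagating these errors through the layers gives
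\begin{equation}\label{eq:fw}
\max_{j,i}|a_{ji}^k-\psi_j(x_i;\vartheta^k)|\le C'(\rho^{-1/2}+\epsilon_0)\le\eta/2,
\end{equation}
provided that $\rho$ is large and $\epsilon_0$ is small. Fix such a $\rho$ for which \eqref{eq:near} also holds.

(4) \emph{One-sided motion.} Let $c_j^+$ and $c_j^-$ index the largest and smallest entries of column $j$ of $W^{\rf}$. If $D(a)\le\delta_2$, then by \eqref{eq:near} they also index the unique largest and smallest entries of column $j$ of $U(a)$. By \eqref{eq:alpha} and compactness of $\{D\le\delta_2\}$, there is $\tau>0$ such that on this set
\[
\alpha_{ji}\le-\tau\quad\text{if }y_i=c_j^+,\qquad\alpha_{ji}\ge\tau\quad\text{if }y_i=c_j^- .
\]
By Lemma~\ref{le:bound}, the number of sweeps with $C_1s_k\ge\tau$ is at most some $k_*$ that does not depend on the schedule. Decrease $\bar\epsilon$ so that $2k_*\bar\epsilon\le\eta/2$.

(5) \emph{Induction on $k$.} We have $D(a^0)=0$. Suppose that $D(a^{k'})\le\delta_2$ for all $k'<k$. By Lemma~\ref{le:sign}(b), in all but $k_*$ of the first $k$ sweeps, $a_{ji}$ does not decrease if $y_i=c_j^+$ and does not increase if $y_i=c_j^-$. Each remaining sweep moves it by at most $2\epsilon_0$. Hence $a_{ji}^k-a_{ji}^0$ is at least $-\eta/2$ on class $c_j^+$ and at most $\eta/2$ on class $c_j^-$.

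By \eqref{eq:fw} and step (2), $|\Delta_{j,\vartheta^k}|_N\le\delta_1$ for every $j$. Using \eqref{eq:fw} again, $D(a^k)\le\delta_1+\eta/2\le\delta_2$. This closes the induction and proves the first claim. The second follows from \eqref{eq:near} and Lemma~\ref{le:sign}(a).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co}}]
(a) Since $h$ is strictly increasing, $\Delta_{j,\vartheta}(x)$ has the sign of the affine function given by row $j$ of $\vartheta-\vartheta^0$. If $\Delta_{j,\vartheta}$ separates, that row is zero. Hence $\omega=0$. In particular, the continuous function $\max_j|\Delta_{j,\vartheta}|_N$ vanishes on the compact set $\Theta$ only at $\vartheta^0$. The claim follows from Theorem~\ref{th:rf} with $\delta\to0$, since its proof shows that $\vartheta^k\in\Theta$.

(b) The inputs are bounded, so all the sets $\Theta$ lie in one compact set. For $c\ne c'$ and $\Delta=\Delta_{j,\vartheta}$, put
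\[
\chi(x,y)=\max\{-\Delta(x),0\}\,1_{y=c}+\max\{\Delta(x),0\}\,1_{y=c'}-\gamma|\Delta(x)| .
\]
Conditioning on $x$ gives $\mathbb E\chi\ge0$. If $\Delta$ is nonnegative on class $c$ and nonpositive on class $c'$, the empirical mean of $\chi$ equals $-\gamma|\Delta|_N$. Thus $\gamma\omega$ is at most the largest deviation between the empirical and true means of these functions. They are bounded and uniformly Lipschitz in $\vartheta$. The strong law of large numbers on finite nets therefore shows that this deviation tends to zero almost surely.

Let $U^\infty$ be the population random feature model. By strong convexity, $\lambda\|U^{\rf}-U^\infty\|$ is at most the norm of the empirical gradient at $U^\infty$, which tends to zero almost surely. Hence $K$ stays bounded and $\nu$ tends to its positive population value.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:relu}}]
Take $L=2$, all widths $1$, $X=(-2,2)$, $R(z)=\frac12\|z-y\|^2$ with $y=(1,4)$, and $\lambda=\rho=1$. For each weight and bias, let $\theta$ be the curvature of $\Phi$ in that scalar, so that the step is an exact minimization. Use $\theta=10$ for $a_1$.

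(1) \emph{The last layer.} Write $a_1=(t,1)$, $W_2=1+v$ and $b_2=1+c$. Let $z_2=\frac12(y+W_2a_1+b_2\one^T)$, as is the case after each sweep. Then
\[
\nabla_{a_1}\Phi=\frac{1+v}2\big((1+v)t+c,\ v+c-2\big).
\]
Suppose for now that the first entry of $a_1$ is never clipped and that the second stays equal to $1$. The updates $W_2^+=\langle a_1^+,z_2-b_2\one^T\rangle/(1+\|a_1^+\|^2)$ and $b_2^+=\frac13(z_2-W_2^+a_1^+)\one$ then give, on the cone $|v|,|c|\le t/2$,
\[
t^+=\frac{19t-c}{20}+O(t^2),\qquad v^+=\frac{v-c}4+O(t^2),\qquad c^+=\frac{-9t+5v+26c}{60}+O(t^2).
\]
For small $t>0$ we get $0.9t\le t^+\le0.98t$ and $|v^+|,|c^+|\le0.42t\le t^+/2$. Starting from $v=c=0$ and a small $t_0\le0.01$, this recursion defines a sequence $t_k\downarrow0$ with $t_{k+1}\ge0.9t_k$. Set $\epsilon_{2j}=\epsilon_{2j+1}=t_{2j}$.

(2) \emph{The first layer.} Write $z_1=(z',z'')$ and start from $z_1^0=(t_0,1)$, with any $W_1^0,b_1^0$. We show by induction that $z'\in[-0.5,0.01]$, that $z''\in[0.99,1]$, and that the suppositions of step (1) hold.

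The exact updates are $W_1=2(z''-z')/9$ and $b_1=(z'+z'')/3$. The point projected in the $z_1$-step is therefore $\frac19(7z'-z'',\,7z''-z')$. Its first entry lies in $[-0.5,-0.1]$, and its second is below $0.9$. Hence the new $z''$ is $1-\epsilon_{k+1}$. The second entry of $\nabla_{a_1}\Phi$ is negative, so the second entry of $a_1$ is clipped back to $1$.

If $k$ is even, then $\epsilon_{k+1}=t_k$, and every negative $z'$ is feasible. The new $z'$ lies in $[-0.5,-0.1]$, and the interval for the first entry of $a_1$ is $[-t_k,t_k]$. If $k$ is odd, then $\epsilon_{k+1}=t_{k+1}<t_k$. The new $z'$ is $t_k-t_{k+1}\in(0,0.01]$, and the interval is $[t_k-2t_{k+1},t_k]$. Both intervals contain $t_{k+1}$, which completes the induction.

Thus $z''\to1$, while $z'$ alternates between positive values and values at most $-0.1$. Hence $W_1=2(z''-z')/9$ does not converge.
\end{proof}

\end{document}
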